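# On the Sample Size of the Randomized Sampling Kaczmarz Method with Application in Linear Feasibility

Claude

*Autonomous unpublished manuscript*

The randomized sampling Kaczmarz method inspects $k$ random equations and projects onto the most violated one. We study how its worst-case rate depends on $k$ for real consistent systems with unit rows. Let $1-1/T_k$ be its worst one-step contraction factor in mean square, and let $1-1/T_\infty$ be that of the fully greedy rule. For linearly independent rows we prove

$$\max\{T_\infty,\,T_1/k\}\le T_k\le T_\infty+(T_1-T_\infty)/k,$$

so the speed-up is linear in $k$ until the greedy rate is reached. For general systems the decisive parameter is the number $d$ of redundant equations. Suitable fixed sampling probabilities, whose computation we do not count, make $T_k/T_\infty$ at most $1+O((d+1)/k)$ and at most $O(1+\sqrt{d/k})$, whatever the size and conditioning of the matrix. We show that the order $1/k$ and the square root are sharp, and that some systems need a sample of order $d$ to come within a factor two of the greedy rate. Finally, we prove the displayed law for linear inequalities with no rank assumption, the constants being taken in the worst case over right-hand sides.

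## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

scaled so that every row $A^{(i)}$ has unit Euclidean norm. Starting in the row space of $A$, the Kaczmarz method [1] approaches $x_*=A^\dagger b$ by the projections

$$x_{t+1}=x_t+\big(b^{(i_t)}-A^{(i_t)}x_t\big)\big(A^{(i_t)}\big)^T.\tag{2}$$

The randomized Kaczmarz (RK) algorithm [2] draws $i_t$ at random. The maximal residual rule [3] and the greedy randomized Kaczmarz (GRK) algorithm [4] make longer steps, but they examine all $m$ residuals.

Sun, Gu, and Tang [5] studied a compromise, the randomized sampling Kaczmarz (RSK) algorithm, which uses the largest of $k$ sampled residuals. It is the equality form of the sampling Kaczmarz–Motzkin method of De Loera, Haddock, and Needell [6]. The experiments in [5] suggest that $k\approx\log_2m$ retains much of the benefit of greedy selection. This raises two questions. How much does a sample of size $k$ gain? How large must it be to replace the whole residual?

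The contraction factor proved in [5] is $1-\sigma^2/m^2$, where $\sigma$ is the least positive singular value of $A$, and it does not involve $k$. The choice of $k$ is discussed heuristically in [6]. The closest earlier result is that of Haddock and Ma [7], who obtained the factor $1-k\sigma^2/(\gamma_tm)$. Here $\gamma_t\in[1,k]$ depends on the current residual. They estimate it for special matrices, but its general bound $\gamma_t\le k$ gives no gain over RK.

We answer both questions for the worst-case constants $T_k$ and $T_\infty$ defined in (4) and (5). Up to absolute factors, these are also the worst-case numbers of iterations needed to halve the error (Proposition 1).

* For independent rows, Theorem 1 determines $T_k$ within a factor two for every $k$ and every positive sampling distribution. With uniform sampling, the best-case rate $k\sigma^2/m$ of [7] holds within a factor two at every iterate, provided $k\le T_1/T_\infty$.
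* Let $d=m-\operatorname{rank}A$. Theorem 2 gives probabilities, depending only on $A$, for which $O((d+1)/\varepsilon)$ samples attain the greedy constant within a factor $1+\varepsilon$. For smaller samples it bounds the loss by $O(1+\sqrt{d/k})$. Theorem 3 gives lower bounds valid for all choices of fixed probabilities.
* Theorem 4 proves the law of Theorem 1 for linear inequalities, the setting of [6], with no rank assumption and with constants uniform in $b$.

Optimal probabilities for $k=1$ were studied in [8] and are discussed alongside adaptive rules in [9]. The case $k=1$ of Theorem 2 is close to classical facts: the little Grothendieck inequality [10, 11], the logarithmic rounding bound of [12], and results on quotients of $L_1$ in [11]. Our contribution is the dependence on $k$.

Section 2 recalls the RK and greedy rates. Section 3 proves the upper bounds, and Section 4 compares the algorithms and proves the lower bounds. Section 5 treats inequalities and coordinate descent, and Section 6 concludes.

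## 2. The RK and GRK Algorithms

Let $\mathcal R$ be the row space of $A$. For a nonnegative vector $w$, write $\|r\|_w^2=\sum_iw_ir_i^2$. The subscripts $1,2,\infty$ denote the usual norms. The shrinkage map $S_\theta$ acts entrywise by $S_\theta(r)_i=\operatorname{sign}(r_i)(|r_i|-\theta)_+$, so that $\|r-S_\theta(r)\|_\infty\le\theta$.

The error $e_t=x_t-x_*$ stays in $\mathcal R$ and satisfies

$$\|e_{t+1}\|_2^2=\|e_t\|_2^2-\big(A^{(i_t)}e_t\big)^2.\tag{3}$$

For a probability vector $p$, put

$$T_1(p)=\sup_{0\ne e\in\mathcal R}\frac{\|e\|_2^2}{\|Ae\|_p^2},\qquad T_\infty=\sup_{0\ne e\in\mathcal R}\frac{\|e\|_2^2}{\|Ae\|_\infty^2}.\tag{4}$$

By (3), the worst one-step contraction factor of RK with probabilities $p$ is $1-1/T_1(p)$. For uniform $p$ we have $T_1(p)=m/\sigma^2$. The corresponding factor of the maximal residual rule is $1-1/T_\infty$ [3]. No choice of row, including that of GRK, gains more in one step than the maximal residual. We therefore take $T_\infty$ as the greedy benchmark.

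## 3. A Weighted Sampling Kaczmarz Method

### 3.1. The Method

We allow the sample to be drawn from any fixed distribution.

> **Algorithm 1: RSK with probabilities $p$.**
> **Require:** $A$, $b$, $p$, $k$, and $x_0\in\mathcal R$.
> For $t=0,1,\dots$:
> 1. Draw $I_1,\dots,I_k$ independently from $p$.
> 2. Choose among them an index $i_t$ maximizing $|b^{(i)}-A^{(i)}x_t|$.
> 3. Perform the update (2).

Define

$$M_k(r)=\mathbb E\max_{j\le k}r_{I_j}^2,\qquad T_k(p)=\sup_{0\ne e\in\mathcal R}\frac{\|e\|_2^2}{M_k(Ae)}.\tag{5}$$

Although $T_k(p)$ is defined by a single step, it describes whole runs.

**Proposition 1.** *Suppose $T=T_k(p)$ is finite. Algorithm 1 satisfies*

$$\mathbb E\|e_t\|_2^2\le(1-1/T)^t\|e_0\|_2^2.$$

*For some $e_0\neq0$, reaching $\mathbb E\|e_t\|_2^2\le\|e_0\|_2^2/4$ requires $t\ge T/3$. With $T=T_\infty$, the upper bound holds for the maximal residual rule and the lower bound holds for every selection rule.*

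*Proof.* The upper bounds follow from (3). For the lower bound, let $e_0=v$ be a unit vector attaining the supremum, and put $y^2=\mathbb E\|e_t\|_2^2$. Then

$$1-v^Te_t=\sum_{s<t}\big(A^{(i_s)}e_s\big)\big(A^{(i_s)}v\big).$$

By (3), the squares of the first factors have expected sum $1-y^2$. The selected row belongs to the sample, so $\mathbb E(A^{(i_s)}v)^2\le M_k(Av)=1/T$. In the greedy case use $\|Av\|_\infty^2=1/T$ instead. The Cauchy–Schwarz inequality gives $1-y\le\sqrt{(1-y^2)t/T}$. If $y\le1/2$, then $t\ge T(1-y)/(1+y)\ge T/3$. □

### 3.2. Convergence Analysis of the RSK Algorithm

It is classical that moments of a maximum can be estimated, up to constants, by splitting at a threshold; see [13]. We need a version that loses no constant. The threshold below resembles those used for prophet inequalities [14].

**Lemma 1.** *Let $r\in\mathbb R^m$.*

*(a) Some $\theta\in[0,\|r\|_\infty]$ satisfies $\theta^2+k\|S_\theta(r)\|_p^2\le M_k(r)$.*

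*(b) If $V,\alpha,\beta\ge0$ and $V\le\alpha\theta+\beta\|S_\theta(r)\|_p$ for all $\theta\ge0$, then*

$$V^2\le\Big(\alpha^2+\frac{\beta^2-\alpha^2}{k}\Big)M_k(r).$$

*Proof.* For $k=1$ take $\theta=0$. For $k\ge2$, put $Z_j=|r_{I_j}|$ and $\Delta_j=(Z_j-\theta)_+$. By continuity, some $\theta\in[0,\|r\|_\infty]$ solves $\theta=(k-1)\mathbb E\Delta_1$. With $W=\sum_j\Delta_j$,

$$\mathbb EW^2=k\mathbb E\Delta_1^2+k(k-1)(\mathbb E\Delta_1)^2=k\mathbb E[\Delta_1(\Delta_1+\theta)]=\mathbb E\sum_j\Delta_jZ_j\le\mathbb E\big[W\max_jZ_j\big].$$

Cauchy–Schwarz gives $\mathbb EW^2\le M_k(r)$, that is,

$$\frac{k}{k-1}\theta^2+k\|S_\theta(r)\|_p^2\le M_k(r).\tag{6}$$

This proves (a). By Cauchy–Schwarz again, $(\alpha\theta+\beta\|S_\theta(r)\|_p)^2$ is at most $\frac{k-1}k\alpha^2+\frac1k\beta^2$ times the left side of (6). This proves (b). □

For positive $p$, let $\tau_i$ be the $i$th leverage score of $\operatorname{diag}(p)^{1/2}A$, that is, the $i$th diagonal entry of the orthogonal projector onto its range. Set

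$$\chi(p)=\max_i\frac{1-\tau_i}{p_i}.$$

This quantity is zero when the rows are independent.

**Theorem 1.** *For every system (1), every positive $p$, and every $k\ge1$,*

$$\max\Big\{T_\infty,\frac{T_1(p)}k\Big\}\le T_k(p)\le T_\infty+\frac{T_1(p)-T_\infty+\chi(p)T_\infty}{k}.\tag{7}$$

*In particular, if the rows are linearly independent, then*

$$T_k(p)-T_\infty\le\frac{T_1(p)-T_\infty}{k}.\tag{8}$$

*Proof.* The lower bound follows from

$$M_k(r)\le\min\{\|r\|_\infty^2,\,k\|r\|_p^2\}.\tag{9}$$

Give $\mathbb R^m$ the inner product associated with $\|\cdot\|_p$, and let $P$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}A$. Its diagonal entries are $1-\tau_i$. If $\delta_i$ is the $i$th coordinate vector, then

$$(Pz)_i=\langle Pz,P\delta_i/p_i\rangle_p,\qquad\|P\delta_i/p_i\|_p^2=(1-\tau_i)/p_i.$$

Hence $\|Pz\|_\infty\le\sqrt{\chi(p)}\,\|Pz\|_p$.

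Fix $e\in\mathcal R$ and $\theta\ge0$, and put $r=Ae$ and $z=S_\theta(r)$. Both terms of

$$r=(r-z+Pz)+(z-Pz)$$

lie in $\operatorname{range}A$. Apply $A^\dagger$, and estimate the first term with $T_\infty$ and the second with $T_1(p)$:

$$\begin{aligned}\|e\|_2&\le\sqrt{T_\infty}\big(\theta+\sqrt{\chi(p)}\,\|Pz\|_p\big)+\sqrt{T_1(p)}\,\|z-Pz\|_p\\&\le\sqrt{T_\infty}\,\theta+\sqrt{\chi(p)T_\infty+T_1(p)}\;\|z\|_p.\end{aligned}$$

Lemma 1(b) completes the proof. □

*Remark 1.* Sampling gains nothing on a residual whose entries have equal magnitude, which is the worst case in [7]. On such a residual, however, every row already makes greedy progress. The proof therefore charges the flat part of the residual to $T_\infty$ and only its peaks to $T_1(p)$.

*Remark 2.* In [5, 6] the sample consists of $k\le m$ distinct uniform indices. An independent uniform sample can be completed to such a sample, so this change only increases $M_k$, and (9) remains valid. Thus Proposition 1 and Theorems 1, 4, and 5 also hold for uniform sampling without replacement.

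### 3.3. Convergence with the Best Probabilities

Let

$$R(k,d)=\sup_A\,\inf_p\frac{T_k(p)}{T_\infty},$$

where $A$ ranges over real matrices of all sizes with unit rows and $m-\operatorname{rank}A=d$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $d\ge0$:*

*(a) $R(k,d)\le1+(\pi/2-1+11d)/k$, and for each matrix one distribution achieves this bound for all $k$;*

*(b) $R(k,d)\le32\ln(d+2)$;*

*(c) $R(k,d)\le C\big(1+\sqrt{d/k}\,\big)$.*

We use the little Grothendieck inequality in the following form [10, 11]. For every real matrix $B$, there is a probability vector $p'$ such that

$$\|Bz\|_2\le\sqrt{\pi/2}\;\Big(\max_{\|y\|_\infty\le1}\|By\|_2\Big)\|z\|_{p'}\quad\text{for all }z.\tag{10}$$

We also apply Lewis's change of density [15] to the linear dependencies among the rows. Its short proof is included.

**Lemma 2.** *There are weights $\nu\ge0$ with $\sum_i\nu_i=d$ and a linear projection $Q$ with kernel $\operatorname{range}A$ such that $\|Qz\|_\nu\le\|z\|_\nu$ and*

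$$(Qz)_i=\sum_j\nu_j\varphi_i(j)z_j,\qquad\|\varphi_i\|_\nu\le1.$$

*In particular, $\|Qz\|_\infty\le\|z\|_\nu$.*

*Proof.* For $d=0$ take $\nu=0$ and $Q=0$. Otherwise let the columns of $Y$ be a basis of $\ker A^T$, and let $J$ index the nonzero rows $y_i^T$ of $Y$. Minimize $\ln\det G$, where $G=\sum_{i\in J}y_iy_i^T/\nu_i$, over positive weights on $J$ with sum $d$. The objective tends to infinity at the boundary, so a minimizer exists. It satisfies $y_i^TG^{-1}y_i=\lambda\nu_i^2$ for some multiplier $\lambda$. Dividing by $\nu_i$ and summing gives $\lambda=1$.

Thus $\xi_i=G^{-1/2}y_i/\nu_i$ are unit vectors with $\sum_i\nu_i\xi_i\xi_i^T=I$. Set $\nu_i=0$ and $\xi_i=0$ outside $J$, and define $\varphi_i(j)=\xi_i^T\xi_j$. The norm bounds follow from this resolution of the identity. Finally, $(Qz)_i=\xi_i^TG^{-1/2}Y^Tz$ and $Y^TQ=Y^T$. Hence $Q^2=Q$ and $\ker Q=\ker Y^T=\operatorname{range}A$. □

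*Proof of Theorem 2.* Put $B=A^\dagger(I-Q)$. Then $BAe=e$ on $\mathcal R$, and (4) gives

$$\|Bz\|_2\le\sqrt{T_\infty}\,\|z-Qz\|_\infty,\qquad\|Bz\|_2\le\sqrt{T_1(p)}\,\|z-Qz\|_p.\tag{11}$$

**(a)** We have $\|z-Qz\|_\infty\le(1+\sqrt d)\|z\|_\infty$. By (10), some $p'$ satisfies

$$\|Bz\|_2\le\gamma\sqrt{T_\infty}\,\|z\|_{p'},\qquad\gamma=\sqrt{\pi/2}\,(1+\sqrt d).$$

Take $p=(\gamma p'+\nu/\sqrt d)/(\gamma+\sqrt d)$, or $p=p'$ if $d=0$. For $r=Ae$ and $z=S_\theta(r)$, we have $e=B(r-z)+Bz$ and $Q(r-z)=-Qz$. Therefore

$$\frac{\|e\|_2}{\sqrt{T_\infty}}\le\theta+\|z\|_\nu+\gamma\|z\|_{p'}\le\theta+(\gamma+\sqrt d)\|z\|_p,$$

where the last step uses concavity of the square root. Since $(\gamma+\sqrt d)^2\le\pi/2+11d$ for integer $d\ge0$, Lemma 1(b) proves (a).

**(b)** Let $T_*=\min_pT_1(p)$, attained at $p_*$. Since $T_k\le T_1$, it suffices to bound $T_*$. By the minimax theorem,

$$1/T_*=\min_X\max_iA^{(i)}X(A^{(i)})^T,$$

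where $X$ ranges over positive semidefinite operators on $\mathcal R$ of trace one. Hence there is a centered Gaussian vector $e\in\mathcal R$ with $\mathbb E\|e\|_2^2=T_*$ such that the entries of $r=Ae$ have variances $s_i^2\le1$.

Put $h=\sqrt{2\ln(d+2)}$. Let $f_i$ be $r_i$ clipped to $[-hs_i,hs_i]$, and let $z=r-f$. For a standard normal variable $g$, both $\Pr(|g|>h)$ and $\mathbb E(|g|-h)_+^2$ are at most $\exp(-h^2/2)=1/(d+2)$. Thus $\mathbb E\|z\|_\nu^2\le1$ and $\kappa:=\Pr(|g|\le h)\ge1/2$.

Gaussian integration by parts gives $\mathbb E[fe^T]=\kappa\,\mathbb E[re^T]$, so $\mathbb E[e^TBf]=\kappa T_*$. By Cauchy–Schwarz, (11), and $Qf=-Qz$,

$$\kappa\sqrt{T_*}\le\big(\mathbb E\|Bf\|_2^2\big)^{1/2}\le(h+1)\sqrt{T_\infty}.$$

As $h\ge1$, this yields $T_*\le32\ln(d+2)T_\infty$.

**(c)** Put $D=\sqrt{d/k}$. By (a) and (b), we may assume $1\le D\le\ln(d+2)$. We construct a random error whose residual peaks are hard to find under every distribution. We then add independent copies of it, whose peaks rarely overlap.

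Define $\Lambda$ by

$$\frac1\Lambda=\max_p\ \min_{e\in\mathcal R,\ \|e\|_2=1,\ 0\le\theta\le1}\big(\theta^2+k\|S_\theta(Ae)\|_p^2\big).$$

Lemma 1(a) gives $\inf_pT_k(p)\le\Lambda$. The expression is affine in $p$ and continuous on a compact set of pairs $(e,\theta)$. The minimax theorem, followed by scaling, therefore gives a random pair with

$$\|e\|_2^2=\Lambda,\qquad\mathbb E\theta^2\le1,\qquad\mathbb E\,S_\theta(Ae)_i^2\le1/k\quad\text{for every }i.$$

Multiply $e$ by an independent random sign, and put $z=S_{\theta+1}(Ae)$. Then

$$\mathbb Ez_i^2\le1/k,\qquad\Pr(z_i\ne0)\le1/k,\qquad\mathbb E\|z\|_\nu^2\le D^2.\tag{12}$$

The event $\|z\|_\nu>2D$ has probability at most $1/4$. On it, replace $e$ and $z$ by zero. Symmetry, (12), and $\|Ae-z\|_\infty\le\theta+1$ are preserved, and now $\mathbb E\|e\|_2^2\ge3\Lambda/4$.

For $u=Qz$, Lemma 2 gives $\|u\|_\infty\le2D$ and $\mathbb E\|u\|_\nu^2\le D^2$. Applying Cauchy–Schwarz on the support of $z$ also gives

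$$\mathbb Eu_i^2\le4D^2\sum_j\nu_j\varphi_i(j)^2\Pr(z_j\ne0)\le4D^2/k.\tag{13}$$

Take $L=\lceil D\rceil$ independent copies $(e^l,\theta^l,z^l,u^l)$. Let $\bar e$, $Z$, and $U=QZ$ be the sums of the $e^l$, $z^l$, and $u^l$, and put $\omega=S_{2D}(U)$. For a fixed coordinate $i$, write

$$\Gamma=\sum_l(u_i^l)^2,\qquad X=\sum_{l\ne l'}u_i^lu_i^{l'},\qquad Y=\sum_{l\ne l'}(u_i^lu_i^{l'})^2.$$

From $\Gamma^2\le4D^2\Gamma+Y$ we get $\Gamma\le4D^2+\sqrt Y$. Since $U_i^2=\Gamma+X$,

$$|\omega_i|\le\frac{(U_i^2-4D^2)_+}{4D}\le\frac{\sqrt Y+|X|}{4D}.$$

Independence and symmetry give $\mathbb EX^2=2\mathbb EY\le2L^2(\mathbb Eu_i^2)^2$. With (13), this yields $\mathbb E\omega_i^2\le\frac32L^2\,\mathbb Eu_i^2/k$. Consequently,

$$\big(\mathbb E\|\omega\|_\nu^2\big)^{1/2}\le2LD/\sqrt k.\tag{14}$$

Set $y=Z-U+\omega$, so that $Qy=Q\omega$. Apply the two bounds in (11), respectively, to the two terms of $\bar e=B(A\bar e-y)+By$. Since $|U_i-\omega_i|\le\min\{2D,|U_i|\}$,

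$$\|\bar e\|_2\le\sqrt{T_\infty}\Big(\sum_l(\theta^l+1)+2D+\|\omega\|_\nu\Big)+\sqrt{T_*}\big(\|Z\|_{p_*}+\|U\|_{p_*}+\|\omega\|_\nu\big).$$

Take root mean squares and use (12)–(14) and $T_\infty\le T_*$:

$$\sqrt{3L\Lambda/4}\le4L\sqrt{T_\infty}+7LD\sqrt{T_*/k}.$$

By (b) and $k=d/D^2$, we have $D^2T_*/k\le32T_\infty\ln^5(d+2)/d=O(T_\infty)$. Hence $\Lambda=O(LT_\infty)=O(DT_\infty)$. □

*Remark 3.* The probabilities in (a) come from Lewis weights and a semidefinite program. They do not depend on $b$, $x_0$, or $k$. Our bounds do not include the cost of computing them, which may exceed that of solving one system. Theorem 1 with uniform sampling requires no such computation.

## 4. Comparisons and Lower Bounds

### 4.1. Algorithm Comparison

Suppose the rows are independent. Write $T_1=m/\sigma^2$ for the uniform RK constant, and put $k_*=\lceil T_1/T_\infty\rceil$. By (8), uniform RSK satisfies

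$$T_{k_*}\le2T_\infty,\qquad k_*T_{k_*}\le2T_1.$$

Thus one sample size achieves, within a factor two, both the iteration constant of the greedy rule and the total residual count of RK. Table 1 summarizes the comparison.

**Table 1: Worst-case constants for independent unit rows.**

| Algorithm | Residuals per iteration | Iteration constant |
|---|---|---|
| Uniform RK | $1$ | $T_1$ |
| Maximal residual rule | $m$ | $T_\infty$ |
| GRK | $m$ | at least $T_\infty$ |
| Uniform RSK, $k\le k_*$ | $k$ | between $T_1/k$ and $2T_1/k$ |
| RSK with $p$ from Theorem 2(a) | $k$ | at most $(1+0.58/k)T_\infty$ |

With the probabilities in the last row, the choice $k\approx\log_2m$ of [5] loses only a factor $1+O(1/\log m)$. With uniform probabilities it can lose much more.

*Example 1.* Take the rows $\delta_1,\dots,\delta_{m-1}$ and $\cos\eta\,\delta_1+\sin\eta\,\delta_m$. As $\eta\to0$, we have $T_\infty\sim4/\eta^2$ and $T_1\sim2m/\eta^2$. The speed-up of uniform RSK therefore remains linear up to $k\approx m/2$.

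### 4.2. The Choice of Parameter $k$

**Theorem 3.** *There is an absolute constant $c>0$ such that:*

*(a) $R(k,d)\ge1+c/k$ for all $k$ and $d$;*

*(b) $R(k,d)\ge c\ln(d/k)$ whenever $d\ge k$;*

*(c) for every integer $L\ge1$, infinitely many $k$ satisfy $R(k,3L^2k)\ge L/8$.*

By Theorems 2 and 3, the least $k$ with $R(k,d)\le2$ is $\Theta(d+1)$. The least $k$ with $R(k,0)\le1+\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. For $k\le\sqrt d$ we have $R(k,d)=\Theta(\ln(d+2))$, so (8) cannot hold for all matrices. Part (c) shows that $\sqrt{d/k}$ cannot be replaced by a function of $d/k$ of smaller order.

The following lemma lets us ignore row normalization in the constructions.

**Lemma 3.** *Let $E\subset\mathbb R^N$ be a subspace of codimension at most $d$, carrying a nonzero Euclidean seminorm $|\cdot|$. Define*

$$\widetilde T_\infty=\sup\frac{|r|^2}{\|r\|_\infty^2},\qquad\widetilde T_k(p)=\sup\frac{|r|^2}{M_k(r)},$$

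*with suprema over $r\in E$ with $|r|>0$. Then $R(k,d)\ge\inf_p\widetilde T_k(p)/\widetilde T_\infty$.*

*Proof.* Adding $\varepsilon\|r\|_2^2$ to $|r|^2$ raises $\widetilde T_\infty$ by at most $\varepsilon N$ and does not lower $\widetilde T_k$. We may therefore assume that $E=\operatorname{range}F$, with $F$ injective and $|Fx|=\|x\|_2$.

For small $\eta>0$, let $A$ have the $2N$ unit rows

$$\big(c_i\delta_i^T,\ \pm\eta F^{(i)}\big),\qquad c_i=\sqrt{1-\eta^2\|F^{(i)}\|_2^2}.$$

This matrix has full column rank, and its number of redundant rows equals the codimension of $E$. At an error $(z,x)$, the larger residual of the $i$th pair is $c_i|z_i|+\eta|F^{(i)}x|$. Thus $T_\infty\le\eta^{-2}\widetilde T_\infty+\sum_ic_i^{-2}$.

Taking $z=0$ and merging the probabilities within each pair gives $\inf_pT_k(p)\ge\eta^{-2}\inf_p\widetilde T_k(p)$. Duplicating rows raises the redundancy to exactly $d$ and changes neither $T_\infty$ nor $\inf_pT_k(p)$. Let $\eta\to0$. □

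*Proof of Theorem 3.* **(a)** Let $h$ be uniform on $\{\pm1\}^s$. Take $E$ to be the whole space of pairs $(f,g)$, where $f:\{\pm1\}^s\to\mathbb R$ and $g\in\mathbb R^s$, with

$$|(f,g)|=\Big\|\mathbb E[f(h)h]+\frac g{10\sqrt s}\Big\|_2.$$

By duality,

$$\sqrt{\widetilde T_\infty}=\max_{\|v\|_2=1}\Big(\mathbb E|h^Tv|+\frac{\|v\|_1}{10\sqrt s}\Big)\in[1,1.1].$$

A maximizer has $\mathbb E|h^Tv|\ge0.9>\sqrt{2/\pi}$. The central limit theorem and uniform integrability then force $\|v\|_\infty\ge c_0$ for an absolute $c_0>0$.

Given $p$, some coordinate $g_j$ has probability at most $1/s$. By symmetry, choose a maximizer with $v_j\ge c_0$. Set $f(h)=\operatorname{sign}(h^Tv)$ and $g=\operatorname{sign}(v)+\eta\sqrt s\,\delta_j$. Testing against $v$ gives, with $c_1=c_0/11$,

$$|(f,g)|\ge(1+c_1\eta)\sqrt{\widetilde T_\infty}.$$

Also $M_k(f,g)\le1+k(1+\eta\sqrt s)^2/s$. Take $\eta=c_1/k$ and let $s\to\infty$. Lemma 3 yields $R(k,d)\ge1+c_1^2/k$.

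For (b) and (c) we use a common observation. Suppose there are $N\ge kL^2$ vectors in $E$ of unit seminorm and $N$ distinct coordinates, such that the $j$th vector equals $L$ in the $j$th of these coordinates and all its other entries are at most one in magnitude. One of these coordinates has probability at most $1/N$, and its vector has $M_k\le1+kL^2/N\le2$. Hence

$$\widetilde T_k(p)\ge1/2\quad\text{for every }p.\tag{15}$$

In both constructions we will prove $\widetilde T_\infty\le4/L$.

**(b)** Let $L\ge1$ be an integer and $N=kL^2$. We first use a standard grouping argument for Rademacher sums; compare [16]. Let $x\in\mathbb R^N$ be a unit vector with $\|x\|_\infty^2\le1/(2L)$. Its coordinates can be split into $L$ groups, each of squared norm at least $1/(2L)$. By the Paley–Zygmund inequality, the randomly signed sum over a group is at least $1/(2\sqrt L)$ with probability at least $1/24$. Therefore

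$$\Pr\big(h^Tx\ge\sqrt L/2\big)\ge24^{-L}.$$

The $\varepsilon$-net theorem [17] states that, for any distribution on $\mathbb R^N$ and $\varepsilon\le1/2$, some $O(N\varepsilon^{-1}\ln(1/\varepsilon))$ points of its support meet every half-space of probability at least $\varepsilon$. We obtain a set $\mathcal H$ of at most $kC_0^L$ sign vectors, with $C_0$ absolute, such that $\max_{h\in\mathcal H}h^Tx\ge\sqrt L/2$ for every such $x$.

Let $E$ consist of the vectors $(Lx,(h^Tx)_{h\in\mathcal H})$, with norm $\|x\|_2$. Its codimension is $|\mathcal H|$. Every remaining unit vector $x$ has $L\|x\|_\infty>\sqrt{L/2}$, so $\widetilde T_\infty\le4/L$. The coordinate vectors $x=\delta_j$ give (15). Thus $R(k,d)\ge L/8$ whenever $d\ge kC_0^L$. Together with $R\ge1$, this proves (b).

**(c)** We need the rows with hidden peaks to outnumber all the other rows. For this we use the low-degree test of Arora and Sudan [18], in the following special case. A *quadratic* means a polynomial of total degree at most two.

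> For every $\gamma>0$ there are $\gamma'\in(0,1]$ and $q_0$ with this property. Let $q\ge q_0$ be prime, let $s\ge2$, and let $f:\mathbb F_q^s\to\mathbb F_q$. Suppose that the fraction of points of a line on which $f$ agrees with the best quadratic on that line is at least $\gamma$ on average over all lines. Then $f$ agrees with a quadratic on at least a fraction $\gamma'$ of $\mathbb F_q^s$.

Take $\gamma=1/(4L^2)$, fix a prime $q>\max\{q_0,8L/\gamma'\}$, and let $s$ be large.

*The space.* For each line $\ell\subset\mathbb F_q^s$, introduce a real vector $x_\ell$ indexed by the $q^3$ quadratics $g$ on $\ell$. Restrict to the linear subspace on which

$$x(z,a):=\sum_{g:\,g(z)=a}x_\ell(g)$$

is the same for all lines $\ell$ through $z$, for every point $z$ and value $a$. Define $|x|^2$ as the average of $\|x_\ell\|_2^2$ over all lines. Let $E$ be the image of this subspace under two families of linear functionals:

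1. $h^Tx_\ell$, for every line $\ell$ and every sign vector $h$;
2. $L\,\mathbb E_z\,x(z,F(z))$, for every quadratic $F$ on $\mathbb F_q^s$, where $z$ is uniform.

The first family determines $x$ and has at most $q^{2s}2^{q^3}$ members. The second has $N=q^{(s+1)(s+2)/2}$ members. For large $s$ and $k=\lfloor N/L^2\rfloor$, the codimension of $E$ is at most $2N\le3L^2k$.

Each quadratic $F$ defines a unit vector by taking $x_\ell$ to be the indicator of $F|_\ell$. On this vector, the first family takes the values $\pm1$ and the functional indexed by $F$ equals $L$. Distinct quadratics agree on at most a fraction $2/q$ of the points, so the remaining functionals lie in $[0,2L/q]\subset[0,1]$. This gives (15).

*The greedy constant.* Suppose that all functionals are at most one in magnitude at $x$, but $|x|^2>4/L$. The first family gives $\|x_\ell\|_1\le1$. Distinct quadratics on a line agree in at most two points, so for every $\ell$ and $g$,

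$$\mathbb E_{z\in\ell}\,|x(z,g(z))-x_\ell(g)|\le2/q.\tag{16}$$

Since $\|x_\ell\|_2^2\le\|x_\ell\|_\infty\le1$, more than a fraction $1/L$ of the lines have $\|x_\ell\|_\infty>3/L$. After possibly negating $x$, at least a fraction $1/(2L)$ of the lines carry a quadratic $g_\ell$ with $x_\ell(g_\ell)>3/L$.

Call a value $a$ *heavy at $z$* if $x(z,a)\ge2/L$. Each point has at most $L/2$ heavy values. By (16) and Markov's inequality, $g_\ell(z)$ is heavy at no fewer than half of the points of each of these lines.

Choose $f(z)$ independently at each point, uniformly among its heavy values, or uniformly in $\mathbb F_q$ if there are none. The average line agreement of $f$ has expectation at least $\frac1{2L}\cdot\frac12\cdot\frac2L=2\gamma$. It is therefore at least $\gamma$ with probability at least $\gamma$.

By the Chernoff bound, the probability that some quadratic agrees with $f$ at more than $2q^{s-1}$ points having no heavy value is at most $N\exp(-q^{s-1}/3)$. This is less than $\gamma$ for large $s$. Fix an $f$ with average line agreement at least $\gamma$ for which this event fails. The low-degree test gives a quadratic $F$ such that $F(z)$ is heavy on at least a fraction $\gamma'-2/q\ge\gamma'/2$ of the points.

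Put $\psi(z)=x(z,F(z))$. The second family gives $\mathbb E\psi\le1/L$, so

$$\mathbb E|\psi-\mathbb E\psi|\ge\gamma'/(2L).$$

On the other hand, apply (16) with $g=F|_\ell$ to the line through two distinct random points $z,z'$. This gives $\mathbb E|\psi(z)-\psi(z')|\le4/q$. The same bound holds for independent points, so Jensen's inequality gives $\mathbb E|\psi-\mathbb E\psi|\le4/q$. This contradicts $q>8L/\gamma'$.

Hence $\widetilde T_\infty\le4/L$, and Lemma 3 proves (c). □

## 5. Application of the RSK Algorithm in Linear Feasibility

### 5.1. Systems of Inequalities

Let $A$ have unit rows and arbitrary shape and rank, and suppose $P_b=\{x:Ax\le b\}$ is nonempty. Apply Algorithm 1 to the violation vector $r=(Ax-b)_+$, with update $x\leftarrow x-r_i(A^{(i)})^T$. With uniform sampling, this is the method of [6] with exact projections. Define

$$H_\infty=\sup\frac{\operatorname{dist}(x,P_b)^2}{\|r\|_\infty^2},\qquad H_k(p)=\sup\frac{\operatorname{dist}(x,P_b)^2}{M_k(r)},$$

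where the suprema run over all $b$ with $P_b\ne\emptyset$ and all $x\notin P_b$. They are finite for positive $p$ by Hoffman's theorem [19]. For uniform $p$ we have $H_1=mL_2^2$, where $L_2$ is the Euclidean Hoffman constant of $A$. The iterate-independent guarantee of [6] then reads $1-1/H_1$ for every sample size.

**Theorem 4.** *For every real matrix with unit rows, every positive $p$, and every $k\ge1$,*

$$\max\Big\{H_\infty,\frac{H_1(p)}k\Big\}\le H_k(p)\le H_\infty+\frac{H_1(p)-H_\infty}{k}.\tag{17}$$

*For every feasible system, each step contracts the expected squared distance to $P_b$ by a factor at most $1-1/H_k(p)$. For some $b$ and $x_0\notin P_b$, reducing this expectation by a factor four takes at least $H_k(p)/4$ steps.*

*Proof.* The lower bound in (17) follows from (9). For $\theta\ge0$, let $y$ be the projection of $x$ onto the nonempty polyhedron $P_{b+\theta\mathbf1}$. The violation vector of $x$ for this polyhedron is $S_\theta(r)$, and $y$ violates the original inequalities by at most $\theta$. Thus

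$$\operatorname{dist}(x,P_b)\le\operatorname{dist}(y,P_b)+\|x-y\|_2\le\sqrt{H_\infty}\,\theta+\sqrt{H_1(p)}\,\|S_\theta(r)\|_p.$$

Lemma 1(b) gives the upper bound. A step of length $\rho$ decreases the squared distance to every feasible point by at least $\rho^2$, which proves the contraction.

For the last assertion, choose $b$ and $x$ whose ratio is at least $3H_k(p)/4$. Let $\bar x$ be the projection of $x$ onto $P_b$, and put $v=(x-\bar x)/\|x-\bar x\|_2$ and $\bar r=r/\|x-\bar x\|_2$. Start at $x_0=\bar x+\delta v$, where $\delta>0$ is smaller than every positive slack at $\bar x$.

The iterates stay within distance $\delta$ of $\bar x$, so only rows active at $\bar x$ produce nonzero steps. These rows satisfy $A^{(i)}v\le\bar r_i$. Since $v$ is an outer normal to $P_b$ at $\bar x$, the step lengths $\rho_s$ obey

$$\operatorname{dist}(x_t,P_b)\ge v^T(x_t-\bar x)\ge\delta-\sum_{s<t}\rho_s\bar r_{i_s},\qquad\sum_{s<t}\rho_s^2\le\delta^2-\operatorname{dist}(x_t,P_b)^2.$$

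Moreover, $\mathbb E\bar r_{i_s}^2\le M_k(\bar r)\le4/(3H_k(p))$. The Cauchy–Schwarz argument of Proposition 1 now gives $t\ge H_k(p)/4$. □

The worst-case halving time under uniform sampling is therefore $\Theta(H_\infty+mL_2^2/k)$ for every matrix with unit rows. This does not conflict with Theorem 3. When dependent equations are written as pairs of inequalities, the constants here also range over shifted right-hand sides and can exceed those in (4).

### 5.2. Coordinate Descent

The upper bound also extends beyond quadratic problems. Random-then-greedy coordinate selection was analyzed through ordered norms by Lu and Mazumder [20]. The next bound instead uses only the two standard constants of the random and Gauss–Southwell rules [21].

**Theorem 5.** *Let $f:\mathbb R^m\to\mathbb R$ be differentiable, with each $\partial_if$ being $L$-Lipschitz along coordinate $i$. Suppose $f$ is $\mu_1$-strongly convex in $\|\cdot\|_1$ and $\mu_2$-strongly convex in $\|\cdot\|_2$. Sample $k$ coordinates uniformly, select one with the largest $|\partial_if(x)|$, and set $x^+=x-\partial_if(x)\delta_i/L$. Then*

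$$\mathbb Ef(x^+)-\min f\le\Big(1-\frac1T\Big)\big(f(x)-\min f\big),\qquad T=\Big(1-\frac1k\Big)\frac L{\mu_1}+\frac{mL}{k\mu_2}.$$

*Proof.* Let $g=\nabla f(x)$, $h=x-\arg\min f$, and $\rho=\max\{\sqrt{\mu_1}\|h\|_1,\sqrt{\mu_2}\|h\|_2\}$. Strong convexity gives $f(x)-\min f\le g^Th-\rho^2/2$. For uniform $p$ and every $\theta\ge0$,

$$g^Th\le\theta\|h\|_1+\|S_\theta(g)\|_2\|h\|_2\le\rho\Big(\frac\theta{\sqrt{\mu_1}}+\sqrt{\frac m{\mu_2}}\,\|S_\theta(g)\|_p\Big).$$

Hence $\sqrt{2(f(x)-\min f)}$ is at most the expression in parentheses. Lemma 1(b) gives $2L(f(x)-\min f)\le TM_k(g)$. The expected decrease in one step is at least $M_k(g)/(2L)$, which proves the claim. □

## 6. Conclusion

For independent equations, and for arbitrary inequalities in the worst case over right-hand sides, a sample of size $k$ divides the gap between the randomized and greedy constants by at least $k$. For general equations with the best fixed probabilities, the worst-case sample size needed to come within a factor two of the greedy constant is $\Theta(d+1)$. With such probabilities, the logarithmic sample proposed in [5] attains the greedy constant asymptotically when $d=o(\log m)$, but it cannot do so on all highly redundant systems.

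These results concern worst-case errors and do not order the algorithms on individual trajectories. We have not determined whether $R(k,d)$ has order $\min\{\ln(d+2),\,1+\sqrt{d/k}\}$ throughout the intermediate range of $k$.
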